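# A Short Pencil-Free Stability Proof for Prescribed-Time Leader-Following Error Dynamics with Unknown Sensor Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Wen, and Song proposed an observer-based protocol for prescribed-time consensus of nonlinear multi-agent systems (MASs) with unknown sensor sensitivity. They prove their main theorem for a scaled error system by solving six generalized eigenvalue problems. We prove it for the same system, under the same hypotheses and sensitivity bound, by completing one square and integrating one scalar inequality. That error system, however, lacks two terms of the actual closed loop. Two counterexamples show that the theorem is false if read as a statement about the actual loop. The same short method gives a corrected statement. If the leader's output is zero or all agents share one sensitivity, then every sensitivity error below one is tolerated, for any stabilizing feedback gain and a suitable observer gain. The growth rates of the nonlinearities are unknown in both results.

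**Index Terms.** Prescribed-time consensus, sensor sensitivity, output feedback.

## I. Introduction

Prescribed-time control seeks convergence at an instant that the designer fixes independently of the initial state. *Song et al.* in [2] achieved this for nonlinear systems in normal form with gains that diverge at the terminal time. *Chitour et al.* in [3] shortened the analysis through a weighted state scaling, absorbing the derivative of the scaling by a large gain. *Zhou and Shi* in [4] handled linear-growth nonlinearities and output feedback with parametric Lyapunov equations, and this approach was carried to nonholonomic systems in [5]. For uncertain sensors, *Chen et al.* in [6] introduced dual domination. Later works treat arbitrary sensitivity ranges [7], asymptotic consensus [8], and prescribed-time stabilization of a single plant [9].

*Ye et al.* in [1] considered prescribed-time consensus when both the sensitivities and the growth rates are unknown. The proof of their main result, [1, Theorem 2], changes the time axis, passes to element-wise magnitudes, and compares quadratic forms with their diagonal parts. It then solves six matrix pencils and applies a two-stage convergence lemma. We know of no other proof. The passage from the error system back to the agents is [1, Proposition 2], whose proof is omitted there.

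This paper keeps the state scaling and the block-diagonal Lyapunov function of [1] and removes the other devices. Two observations make this possible. The error system is a cascade, so its only coupling term fits into a square. Also, on the original time axis the nonlinearity has a bounded gain and acts for a finite time, so it changes only a constant factor. The tools are standard: weighted Lyapunov functions for interconnections [10], the gain argument of [3], and direct integration in $t$ as in [5]. The contributions are the following.

1. Theorem 1 gives a short, self-contained proof of [1, Theorem 2] for the error system analyzed in [1]. No hypothesis is added, and the gain is explicit.
2. Section V shows that this statement fails for the actual closed loop, for two independent reasons. No proof of that reading can exist.
3. Theorem 2 proves consensus of the actual closed loop for every sensitivity error below one. It requires a matching condition on the sensors and a particular observer gain.

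## II. Problem Formulation and Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. SPD means symmetric positive-definite. The leader $k=0$ and the followers $k=1,\dots,N$ obey

$$\dot x_k=\mathbf Ax_k+Bu_k+F_k(t,x_k),\qquad y_k=\theta_k(t)Cx_k,\qquad u_0=0. \tag{1}$$

Here $\mathbf A$ is the $n\times n$ upper shift matrix, $B=[0,\dots,0,1]^\top$, and $C=[1,0,\dots,0]$. The components $f_{k,i}$ of $F_k$ are piecewise continuous in $t$ and smooth in the state. The leader's trajectory $x_0(t)$ is regarded as given.

**Assumption 1.** There are unknown constants $\varrho_{k,j}\ge0$ with
$$|f_{k,i}(t,x_k)-f_{0,i}(t,x_0)|\le\sum_{j=1}^i\varrho_{k,j}|x_{k,j}-x_{0,j}|.$$

**Assumption 2.** Each $\theta_k$ is an unknown continuous function with $|\theta_k(t)-1|\le\Delta_{\theta_k}$, where $0<\Delta_{\theta_k}<1$. We put $\Delta=\max_{1\le k\le N}\Delta_{\theta_k}$.

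The followers communicate over a connected undirected graph with adjacency coefficients $a_{k,j}$. We set $\mathsf b_k=1$ if follower $k$ hears the leader, which at least one does, and $\mathsf b_k=0$ otherwise. Let $\mathcal L$ be the graph Laplacian plus $\operatorname{diag}\{\mathsf b_1,\dots,\mathsf b_N\}$.

Given $T>0$ and a coefficient $b\ge T$, let
$$\alpha=\frac1{T-t},\qquad r=b\alpha\ge1,\qquad \mathbf\Lambda_r=\operatorname{diag}\{r^n,\dots,r\}.$$
With row vectors $G$ and $K$, the observer and protocol of [1] are

$$\dot{\hat x}_k=\mathbf A\hat x_k+Bu_k+r^{n+1}\mathbf\Lambda_r^{-1}G^\top(y_k-\hat x_{k,1}),\qquad 0\le k\le N, \tag{2}$$

$$u_k=-K\mathbf\Lambda_r\Big(\sum_{j=1}^Na_{k,j}(\hat x_k-\hat x_j)+\mathsf b_k(\hat x_k-\hat x_0)\Big),\qquad 1\le k\le N. \tag{3}$$

Define
$$\mathbf A_c=\mathbf I_N\otimes\mathbf A-\mathcal L\otimes BK,\qquad \mathbf A_g=\mathbf I_N\otimes G^\top C,\qquad \mathbf A_0=\mathbf I_N\otimes\mathbf A-\mathbf A_g,$$
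$$\mathbf D=\mathbf I_N\otimes\operatorname{diag}\{n,\dots,1\},\qquad \mathbf\Theta=\operatorname{diag}\{\theta_1,\dots,\theta_N\}\otimes\mathbf I_n,$$
and the scaled quantities
$$\eta_k=\mathbf\Lambda_r(x_k-x_0),\quad \hat\eta_k=\mathbf\Lambda_r(\hat x_k-\hat x_0),\quad \varepsilon_k=\eta_k-\hat\eta_k,\quad \varphi_k=\mathbf\Lambda_r\big(F_k(t,x_k)-F_0(t,x_0)\big).$$
Dropping the index $k$ means stacking over the followers. We view $\varphi$ as a function of $t$ and $\eta=\hat\eta+\varepsilon$. Assumption 1 gives $|\varphi_{k,i}|\le\sum_{j\le i}\varrho_{k,j}r^{j-i}|\eta_{k,j}|$. Since $r\ge1$,

$$|\varphi|\le\varrho|\eta|,\qquad \varrho=n\max_{k,j}\varrho_{k,j}. \tag{4}$$

We have $\mathbf\Lambda_r\mathbf A=r\mathbf A\mathbf\Lambda_r$, $\mathbf\Lambda_rB=rB$, $u=-(\mathcal L\otimes K)\hat\eta$, and
$$y_k-y_0=\theta_k(x_{k,1}-x_{0,1})+(\theta_k-\theta_0)x_{0,1}.$$
Differentiating along (1)–(3) therefore gives the *exact error system*

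$$\begin{aligned}
\dot{\hat\eta}&=r\big[\mathbf A_c\hat\eta+\mathbf A_g(\mathbf\Theta-\mathbf I)\hat\eta+\mathbf A_g\mathbf\Theta\varepsilon+w\big]+\tfrac{\dot r}{r}\mathbf D\hat\eta,\\
\dot\varepsilon&=r\big[\mathbf A_0\varepsilon-\mathbf A_g(\mathbf\Theta-\mathbf I)\eta-w\big]+\tfrac{\dot r}{r}\mathbf D\varepsilon+\varphi,
\end{aligned}\tag{5}$$

where $w_k=r^nG^\top(\theta_k-\theta_0)x_{0,1}$. The system analyzed in [1, eqs. (32) and (36)], written on the $t$-axis, is the *reduced error system*

$$\begin{aligned}
\dot{\hat\eta}&=r\big[\mathbf A_c\hat\eta+\mathbf A_g(\mathbf\Theta-\mathbf I)\hat\eta+\mathbf A_g\mathbf\Theta\varepsilon\big]+\tfrac{\dot r}{r}\mathbf D\hat\eta,\\
\dot\varepsilon&=r\mathbf A_0\varepsilon+\tfrac{\dot r}{r}\mathbf D\varepsilon+\varphi.
\end{aligned}\tag{6}$$

It omits $w$ and $\mathbf A_g(\mathbf\Theta-\mathbf I)\eta$.

**Definition 1.** System (5) or (6) is *prescribed-time stable* if there are $m,\kappa>0$ such that every solution $z=(\hat\eta,\varepsilon)$ exists on $[0,T)$ and satisfies

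$$|z(t)|\le m(1-t/T)^{\kappa/2}|z(0)|. \tag{7}$$

In the time $\tau=\ln(T/(T-t))$ of [1], this is global exponential stability. The definitions above also give

$$|x_k-x_0|\le\frac{\sqrt2\,|z|}{r},\qquad |\hat x_k-\hat x_0|\le\frac{|z|}{r},\qquad |u|\le\|\mathcal L\otimes K\|\,|z|. \tag{8}$$

So (7) makes the tracking errors, their estimates, and the inputs bounded and convergent to zero as $t\to T$. As in the final estimate of [1], the bounds depend on the initial errors of all agents and observers.

## III. Preliminary Result: A Decay Estimate on the Original Time Axis

The following lemma reduces prescribed-time stability to one inequality that involves neither $b$ nor the nonlinearities.

**Lemma 1.** Consider
$$\dot z=r\mathbf M(t)z+\tfrac{\dot r}{r}\mathbf D_zz+\psi(t,z),\qquad \|\mathbf D_z\|\le n,\qquad |\psi|\le\rho|z|.$$
Suppose that a constant SPD matrix $\mathbf P$ and a number $\sigma>0$ satisfy

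$$2z^\top\mathbf P\mathbf M(t)z\le-\sigma|z|^2\quad\text{for all }t,z. \tag{9}$$

If $\kappa:=\sigma b/\|\mathbf P\|-2n>0$, then (7) holds for some $m$, whatever the value of $\rho$.

*Proof:* Let $V=z^\top\mathbf Pz$ and $\nu=2\rho\|\mathbf P\|\|\mathbf P^{-1}\|$. Since $r=b\alpha$ and $\dot r/r=\alpha$,

$$\dot V\le(-\kappa\alpha+2\rho)\|\mathbf P\||z|^2\le(-\kappa\alpha+\nu)V. \tag{10}$$

Integration gives $V(t)\le e^{\nu T}(1-t/T)^\kappa V(0)$. This excludes escape before $T$ and proves (7) with $m^2=e^{\nu T}\|\mathbf P\|\|\mathbf P^{-1}\|$. ∎

**Remark 1.** With exact state feedback, that is, with $x$ in place of $\hat x$ in (3), we have $\dot\eta=r\mathbf A_c\eta+(\dot r/r)\mathbf D\eta+\varphi$. For Hurwitz $\mathbf A_c$, Lemma 1 thus also gives [1, Theorem 1].

## IV. Main Results: Output Feedback with Uncertain Sensors

As in [1, eq. (49)], when $\mathbf A_c$ is Hurwitz we let $\mathbf P_c$ be any SPD matrix such that, for some $c_1\in(0,1)$,

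$$c_1(\mathbf P_c\mathbf A_c+\mathbf A_c^\top\mathbf P_c)\le-2\mathbf I. \tag{11}$$

### A. Prescribed-time stability of the reduced error system

**Theorem 1** ([1, Theorem 2] for system (6)). Let Assumptions 1 and 2 hold, and let $K$ and $G$ be any gains for which $\mathbf A_c$ and $\mathbf A_0$ are Hurwitz. If

$$\Delta\le\frac1{|\mathbf P_c\mathbf A_g|}, \tag{12}$$

then (6) is prescribed-time stable for all sufficiently large $b$. The threshold for $b$ does not depend on the growth rates or on the functions $\theta_k$.

*Proof:* Put $\sigma=1/c_1-1>0$ and $h=\|\mathbf P_c\mathbf A_g\|$. By (12), $h\Delta\le1$. Since $\mathbf A_0$ is Hurwitz, there is an SPD matrix $\mathbf P_0$ with
$$\mathbf P_0\mathbf A_0+\mathbf A_0^\top\mathbf P_0=-(\sigma+4h^2/\sigma)\mathbf I.$$
Let $\mathbf P=\operatorname{diag}\{\mathbf P_c,\mathbf P_0\}$. By (4), system (6) has the form in Lemma 1 with
$$\mathbf M=\begin{bmatrix}\mathbf A_c+\mathbf A_g(\mathbf\Theta-\mathbf I)&\mathbf A_g\mathbf\Theta\\0&\mathbf A_0\end{bmatrix},\qquad \mathbf D_z=\operatorname{diag}\{\mathbf D,\mathbf D\},\qquad \rho=\sqrt2\,\varrho.$$
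Using (11), $\|\mathbf\Theta-\mathbf I\|\le\Delta$, and $\|\mathbf\Theta\|\le2$, we obtain
$$\begin{aligned}
2z^\top\mathbf P\mathbf Mz&\le-2(1+\sigma-h\Delta)|\hat\eta|^2+4h|\hat\eta||\varepsilon|-\Big(\sigma+\frac{4h^2}{\sigma}\Big)|\varepsilon|^2\\
&\le-\sigma|z|^2-\sigma\Big(|\hat\eta|-\frac{2h}{\sigma}|\varepsilon|\Big)^2.
\end{aligned}$$
Hence (9) holds, and Lemma 1 applies to every $b\ge T$ with $b>2n\|\mathbf P\|/\sigma$. ∎

**Remark 2.** The proof works with the spectral norm in (12), which is a weaker requirement. The exponent $\kappa$ becomes arbitrarily large as $b$ increases. We do not claim that our threshold for $b$ is smaller than the value computed from the pencils in [1].

### B. Prescribed-time consensus of the actual closed loop

We now restore the two omitted terms. The term $w$ vanishes under the matching condition

$$(\theta_k(t)-\theta_0(t))\,x_{0,1}(t)\equiv0,\qquad k=1,\dots,N. \tag{13}$$

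This allows different sensors when the leader rests at the origin, as in the simulation of [1]. It also allows any leader motion when the sensitivities coincide.

The other term is handled by a slow observer with a wide gain margin. Let
$$\mathbf S=\int_0^\infty e^{-s}e^{-\mathbf A^\top s}C^\top Ce^{-\mathbf As}\,ds.$$
For $x\ne0$, the function $Ce^{-\mathbf As}x$ is a nonzero polynomial in $s$. Thus the integral converges and $\mathbf S$ is SPD. Integrating the derivative of the integrand gives
$$\mathbf S+\mathbf A^\top\mathbf S+\mathbf S\mathbf A=C^\top C,$$
which is the observer equation of [11]. For $0<\ell<1$, set

$$H=\frac{\mathbf S^{-1}C^\top}{1-\Delta},\qquad \mathbf E=\operatorname{diag}\{1,\ell,\dots,\ell^{n-1}\},\qquad G^\top=\ell\,\mathbf EH. \tag{14}$$

The second scaling parameter $\ell$ is in the spirit of dual domination [6]. Inequality (15) below is the dual of the gain-margin inequality in [3, Proposition 10].

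**Theorem 2.** Let Assumptions 1 and 2 and condition (13) hold, with any $\Delta<1$. Let $K$ be any gain for which $\mathbf A_c$ is Hurwitz, and choose $G$ by (14) with $\ell$ sufficiently small. Then $\mathbf A_0$ is Hurwitz, (12) holds, and the exact system (5) is prescribed-time stable for all sufficiently large $b$. In particular, (1)–(3) reaches consensus as $t\to T$ with bounded inputs. The choices of $\ell$ and $b$ do not depend on the growth rates or on the functions $\theta_k$.

*Proof:* Put $\lambda=\lambda_{\min}(\mathbf S)$ and $d=3\|\mathbf P_c\||H|+|\mathbf SH|$, and take
$$0<\ell<\min\Big\{1,\ \frac1\lambda,\ \frac{\lambda}{d^2},\ \frac1{d\sqrt N}\Big\}.$$

***Step 1: The observer gain.*** For every $\theta\ge1-\Delta$,

$$\mathbf S(\mathbf A-\theta HC)+(\mathbf A-\theta HC)^\top\mathbf S=-\mathbf S+\Big(1-\frac{2\theta}{1-\Delta}\Big)C^\top C\le-\lambda\mathbf I. \tag{15}$$

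Since $\mathbf E^{-1}\mathbf A\mathbf E=\ell\mathbf A$ and $C\mathbf E=C$, the matrix $\mathbf A-G^\top C$ is similar to $\ell(\mathbf A-HC)$. It is therefore Hurwitz by (15). Moreover, $|\mathbf P_c\mathbf A_g|\le\|\mathbf P_c\|\sqrt N\,\ell|H|\le1$, which gives (12).

***Step 2: Inequality (9).*** Let $\xi_k=\mathbf E^{-1}\varepsilon_k$ and $\bar z=(\hat\eta,\xi)$, so that $|z|\le|\bar z|\le\ell^{1-n}|z|$. By (13), $w=0$. Diagonal matrices commute, so (5) has the form in Lemma 1 for the state $\bar z$, with $\rho=\sqrt2\,\varrho\,\ell^{1-n}$. The $\hat\eta_k$ and $\xi_k$ components of $\mathbf M\bar z$ are, respectively,
$$(\mathbf A_c\hat\eta)_k+\ell\,\mathbf EH\big(\theta_k\xi_{k,1}+(\theta_k-1)\hat\eta_{k,1}\big),$$
$$\ell(\mathbf A-\theta_kHC)\xi_k-\ell(\theta_k-1)H\hat\eta_{k,1}.$$
Take $\mathbf P=\operatorname{diag}\{\mathbf P_c,\mathbf I_N\otimes\mathbf S\}$. By (11), (15), $\|\mathbf E\|=1$, and $2|\xi|+|\hat\eta|\le3|\bar z|$,
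$$\begin{aligned}
2\bar z^\top\mathbf P\mathbf M\bar z&\le-2|\hat\eta|^2-\ell\lambda|\xi|^2+2\ell d|\hat\eta||\bar z|\\
&\le-|\hat\eta|^2-\ell\lambda|\xi|^2+\ell^2d^2|\bar z|^2\\
&\le-\ell(\lambda-\ell d^2)|\bar z|^2.
\end{aligned}$$
Lemma 1 with $\sigma=\ell(\lambda-\ell d^2)$ gives (7) for $\bar z$, and hence for $z$ with a larger $m$. The leader's observer is a linear equation and exists on $[0,T)$. Consensus and boundedness of the inputs follow from (8). ∎

**Remark 3.** Under (13), any $G$ with $\mathbf A_0$ Hurwitz can be kept if (12) is replaced. In (5),
$$\mathbf Mz=\mathbf M_0z+\mathbf J(\mathbf\Theta-\mathbf I)\eta,\qquad \mathbf M_0=\begin{bmatrix}\mathbf A_c&\mathbf A_g\\0&\mathbf A_0\end{bmatrix},\qquad \mathbf J=\begin{bmatrix}\mathbf A_g\\-\mathbf A_g\end{bmatrix}.$$
Let $\mathbf P$ solve $\mathbf P\mathbf M_0+\mathbf M_0^\top\mathbf P=-2\mathbf I$. Then (9) holds with $\sigma=2-2\sqrt2\,\Delta\|\mathbf P\mathbf J\|$ whenever this number is positive.

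### C. Practical prescribed-time convergence

The bounded-gain result [1, Theorem 3] follows from the same inequality. Write $T=t_f+\delta$ with $t_f,\delta>0$, and use $r=b\alpha_0$, where $\alpha_0(t)=1/\max\{T-t,\delta\}$.

**Corollary 1.** Consider (6) under the hypotheses of Theorem 1, or (5) under those of Theorem 2, now imposed on $[0,\infty)$. Take $\mathbf P$, $V$, $\rho$, and $\kappa$ from the corresponding application of Lemma 1. Suppose the growth rates are known, and choose $b\ge T$ so that $\gamma=\kappa-2\rho T>0$. Then the error system is exponentially stable, and for $t\ge t_f$,
$$|x_k-x_0|\le\frac{\delta}{b}\sqrt{\frac{2V(0)}{\lambda_{\min}(\mathbf P)}}\,\Big(\frac\delta T\Big)^{\gamma/2}e^{-\gamma(t-t_f)/(2\delta)}.$$

*Proof:* For $t\ne t_f$ we have $0\le\dot r/r\le\alpha_0$, so the first inequality in (10) holds with $\alpha_0$. Since $T\alpha_0\ge1$, it gives $\dot V\le-\gamma\alpha_0V$. Integrate and apply (8). ∎

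## V. Counterexamples

Each omitted term by itself prevents Theorem 1 from holding for the actual closed loop.

**Example 1 (condition (13) cannot simply be dropped).** Let all $F_k=0$, and take constant sensitivities $\theta_0=1$ and $\theta_k=1+\Delta_{\theta_k}$ for $k\ge1$. The states
$$x_k=C^\top/\theta_k,\qquad \hat x_k=C^\top,\qquad 0\le k\le N,$$
give $y_k=\hat x_{k,1}=1$ and $u_k=0$. Since $\mathbf AC^\top=0$, they form an equilibrium of (1)–(3) with $x_k\ne x_0$ for every follower. This happens for all $K$, $G$, and $b$, however small $\Delta$ is.

Changing the protocol does not help. A leader resting at $C^\top/\theta_0$ emits $y_0\equiv1$ for every admissible constant $\theta_0$. The followers cannot distinguish these positions, so they cannot converge to each of them.

**Example 2 (under (13), the bound (12) does not suffice for arbitrary $G$).** Take $N=1$, $n=2$, $\mathcal L=1$, $T=2$, $F_0=F_1=0$, and $x_0=\hat x_0=0$. Let
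$$\theta_0=\theta_1=1.5,\qquad \Delta=0.5,\qquad K=[1,2],\qquad G=[0.1,1],\qquad \mathbf P_c=\frac87\begin{bmatrix}3&1\\1&1\end{bmatrix}.$$
Both $\mathbf A_c$ and $\mathbf A_0$ are Hurwitz. We have $\mathbf P_c\mathbf A_c+\mathbf A_c^\top\mathbf P_c=-\frac{16}7\mathbf I$, so (11) holds with $c_1=0.9$. Also $|\mathbf P_c\mathbf A_g|=\frac87\sqrt{2.9}<2$, so (12) holds.

Fix any $b\ge T$ and put $\beta=1/b\in(0,\frac12]$. With $p=s-\beta$, the function $(\eta,\hat\eta)=(T-t)^{-1-bs}(v_1,v_2,v_3,v_4)$ solves the closed loop exactly when
$$\begin{aligned}
pv_1&=v_2,& sv_2&=-v_3-2v_4,\\
pv_3&=v_4+0.1(1.5v_1-v_3),\qquad& sv_4&=1.5v_1-2v_3-2v_4.
\end{aligned}$$
The determinant of these equations is
$$\chi(s)=sp(sp+0.1s+2p+2.2)+1.5(0.1s+2p+1)=s^4+a_3s^3+a_2s^2+a_1s+a_0,$$
where
$$a_3=2.1-2\beta,\quad a_2=2.2-4.1\beta+\beta^2,\quad a_1=3.15-2.2\beta+2\beta^2,\quad a_0=1.5-3\beta.$$
If $\chi$ were Hurwitz, the Routh–Hurwitz criterion would give $a_2>q+a_0/q$ for $q=a_1/a_3$. But $q\ge1.5$ and $0\le a_0\le1.5$, so
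$$q+a_0/q\ge1.5+a_0/1.5=2.5-2\beta>a_2.$$
Hence $\chi$ has a root $s$ with $\operatorname{Re}s\ge0$, and there is a corresponding $v\ne0$.

We claim that $v_2\ne0$. Since $\chi(\beta)>0$, we have $p\ne0$. So $v_2=0$ would force $v_1=0$ and $v_3=-2v_4\ne0$. The last two equations would then give $p=-0.6$ and $s=2$, contradicting $\beta\le\frac12$.

Thus the follower's velocity $x_{1,2}=(T-t)^{-bs}v_2/b$ does not tend to zero. The real or the imaginary part of this solution is a real trajectory that fails to reach consensus. Therefore no admissible $b$ works.

## VI. Conclusions

For the error system analyzed in [1], the main theorem of that paper follows from one completed square and one integration, with no additional hypothesis. For the actual closed loop, the statement is false as it stands. It becomes true, for every sensitivity error below one, under the matching condition (13) and with the observer gain (14). Example 1 shows that exact tracking of a general leader through different uncalibrated sensors needs further information, such as relative measurements.
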